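# THE AMEMIYA–ANDO PROBLEM FOR SOLVABLE GROUPS OF ISOMETRIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations in which finitely many Mann averages, resolvents and projections, all derived from one group of isometries of a Hilbert space with a common fixed point, are applied in an arbitrary order. We prove that the iterates converge strongly if the group has a nilpotent-by-nilpotent subgroup of finite index. Strong convergence can fail for three averaged isometries from a solvable group of derived length three. For orthogonal projections whose reflections generate a solvable group, we prove strong convergence for four projections and construct a divergent product of five. As an application, a finitely generated linear group has the strong convergence property in all its orthogonal representations if and only if it is amenable.

2020 *Mathematics Subject Classification*: 47H09, 47H20, 47J25, 43A07, 20F16.

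*Key words and phrases*: Amenable group, Mann iteration, Projection, Resolvent, Solvable group, Unrestricted product.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. A *nonexpansive representation* of a semigroup on $C$ is a family of mappings $T(s):C\to C$ such that
$$T(st)=T(s)T(t),\qquad \|T(s)x-T(s)y\|\le\|x-y\|.$$
For a subset $S$ of the semigroup, $Fix(S)$ denotes the set of points fixed by all $T(s)$, $s\in S$.

Continuing work of Atsushiba and Takahashi [2], Saeidi [14] approximated a common solution of fixed point problems, variational inequalities and equilibrium problems by means of three kinds of operations:
$$(1-\alpha_n)I+\alpha_nT(\mu_n),\qquad P_C(I-\lambda A_k),\qquad J_r^{F_j}. \tag{1.1}$$
Here $\{\mu_n\}$ is a left regular sequence of means on a left amenable semigroup, $A_k$ is inverse-strongly monotone, and $J_r^{F_j}$ is the resolvent of a monotone bifunction. His scheme combines these operations in a fixed order and converges weakly. It converges strongly after a hybrid projection is added.

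We ask when both the fixed order and the hybrid projection can be dropped, and whether amenability decides this. For general nonlinear data, strong convergence already fails for two alternating metric projections (Hundal [7]). We therefore consider data that come from a single *group* $G$:
$$A_k=I-T(s_k),\qquad F_j(x,y)=\langle x-T(t_j)x,\,y-x\rangle,\qquad s_k,t_j\in G. \tag{1.2}$$

This case contains a classical problem. If $T(s)$ is the reflection in a closed subspace, then $(I+T(s))/2$ is the orthogonal projection onto that subspace. Amemiya and Ando [1] proved that products of finitely many orthogonal projections, or of finitely many averaged linear contractions, converge weakly in every order. For projections, strong convergence holds in finite dimension (Práger [13]) and for periodic and quasi-periodic orders (Halperin [6], Sakai [15]). It also holds under compactness or regularity assumptions (Dye [5], Bauschke [3]). In general it fails, as Paszkiewicz [12] showed for five projections and Kopecká and Müller [9] for three; see also [8, 10].

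In this paper we show how the algebraic structure of $G$ governs the problem. Call $G$ *virtually metanilpotent* if some subgroup of finite index has a nilpotent normal subgroup with nilpotent quotient. Examples are metabelian groups, polycyclic groups, solvable linear groups and connected solvable Lie groups. For representations with a common fixed point, and with the parameter bounds given in Section 2, we prove the following.

1. If $G$ is virtually metanilpotent, then the iterates converge strongly in every order (Theorem 3.2). No compactness or regularity is assumed. The underlying theorem holds for linear isometries of uniformly convex Banach spaces (Theorem 3.1).
2. If $G$ is virtually solvable, then strong convergence holds for two averaged isometries (Theorem 3.2). It can fail for three, in a group of derived length three (Theorem 4.1). Thus amenability is not sufficient, and in this example both the number of mappings and the derived length are the least possible for a solvable group.
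3. If the reflections in at most four subspaces generate a virtually solvable group, then all products of the corresponding projections converge strongly (Theorem 3.2). This is false for five subspaces (Theorem 4.2).
4. For finitely generated linear groups, strong convergence in every order and every orthogonal representation is equivalent to amenability (Corollary 5.2).

We do not characterize all groups with the convergence property. Two ideas in Theorem 4.2 are due to Paszkiewicz [12]: moving a vector by many nearby projections, and selecting these projections by separated time scales. The additional task here is to do so within a solvable group.

## 2. Preliminaries

A group has a property *virtually* if a subgroup of finite index has it. We write $\langle\cdot\rangle$ for a generated subgroup and $\overline{co}$ for the closed convex hull.

Let $T$ be a nonexpansive representation of a group $G$ on $C$, with $T(e)=I$ and a common fixed point, which we take as the origin. Each $T(s)$ is then an isometry of $C$ onto itself and preserves inner products. It extends uniquely to an orthogonal operator on the closed linear span of $C$. Hence it suffices to consider orthogonal representations on $H$.

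If $\mu$ is a mean on $l^\infty(S)$ for a subgroup $S$, then $T(\mu)x$ is defined by $\langle T(\mu)x,y\rangle=\mu_s\langle T(s)x,y\rangle$. It lies in $\overline{co}\,T(S)x$. A sequence of means is *left regular* if $\|l_s^*\mu_n-\mu_n\|\to0$ for all $s\in S$, where $(l_sf)(t)=f(st)$.

We call $\{V_n\}$ an *averaging sequence* for $S$ if it has one of the following forms, where $\lambda_n\in[c,d]\subset(0,1)$ and $\inf_nr_n>0$.

(V1) $S=\langle s\rangle$ and $V_n=(1-\lambda_n)I+\lambda_nT(s)$.

(V2) $S=\langle s\rangle$ and $V_n=\big(I+r_n(I-T(s))\big)^{-1}$.

(V3) $V_n=(1-\lambda_n)I+\lambda_nT(\mu_n)$, where $\{\mu_n\}$ is left regular on $S$.

(V4) $V_n=P_{Fix(S)}$.

A *control* is a sequence $\{i_n\}$ in $\{1,\dots,M\}$ that takes each value infinitely often.

**Lemma 2.1.** *Let $\{V_{i,n}\}_n$ be averaging sequences for subgroups $G_1,\dots,G_M$, let $\{i_n\}$ be a control, and let $x_{n+1}=V_{i_n,n}x_n$. Then $\|x_{n+1}-x_n\|\to0$, and*
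$$x_{n+1}\in\overline{co}\,T(G_{i_n})x_n,\quad\forall n, \tag{2.1}$$
$$\lim_{n\to\infty,\ i_n=i}\|T(g)x_n-x_n\|=0,\quad\forall i,\ \forall g\in G_i. \tag{2.2}$$

*Proof.* Inclusion (2.1) is clear for (V1) and (V3). For (V2) it follows from
$$\big(I+r(I-T(s))\big)^{-1}=\sum_{l\ge0}\frac{r^l}{(1+r)^{l+1}}T(s)^l.$$
For (V4), the element of least norm in $\overline{co}\,T(S)x$ is fixed by $S$. Since $P_{Fix(S)}$ is constant on this set, that element is $P_{Fix(S)}x$.

Thus $\|x_n\|$ decreases, and $\Delta_n:=\|x_n\|^2-\|x_{n+1}\|^2\to0$.

In cases (V1) and (V3) we have $x_{n+1}=(1-\lambda_n)x_n+\lambda_nz_n$ with $\|z_n\|\le\|x_n\|$, so $c(1-d)\|x_n-z_n\|^2\le\Delta_n$. In case (V3), moreover, $\|T(g)z_n-z_n\|\le\|l_g^*\mu_n-\mu_n\|\,\|x_1\|$.

In cases (V2) and (V4) we have $\langle x_n-x_{n+1},x_{n+1}\rangle\ge0$, so $\|x_n-x_{n+1}\|^2\le\Delta_n$. In case (V2), $(I-T(s))x_{n+1}=(x_n-x_{n+1})/r_n$. In case (V4), $x_{n+1}\in Fix(G_{i_n})$.

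The assertions follow, because for each $i$ the elements $g$ satisfying (2.2) form a group. ∎

The next estimate is known; compare [11, 15].

**Lemma 2.2.** *If $z$ is obtained from $z_0$ by a finite product of two orthogonal projections $P$ and $Q$, then $\|z-z_0\|\le3(\|z_0\|^2-\|z\|^2)^{1/2}$.*

*Proof.* We may assume that the projections alternate: $z_1=Pz_0$, $z_2=Qz_1$, and so on. Then $\langle z_1,z_{2h+1}\rangle=\langle z_1,(PQP)^hz_1\rangle=\|z_{h+1}\|^2$. Hence
$$\|z_1-z_{2h+1}\|^2\le\|z_1\|^2-\|z_{2h+1}\|^2 .$$
At most two further steps remain, and each satisfies $\|z_l-z_{l+1}\|^2=\|z_l\|^2-\|z_{l+1}\|^2$. ∎

Finally, we recall the standard consequence of the positive definiteness of the Gaussian kernel.

**Lemma 2.3.** ([16]). *For every real Hilbert space $K$ there are a real Hilbert space $H$ and a mapping $\Phi:K\to H$, whose range spans a dense subspace, such that*
$$\langle\Phi(f),\Phi(f')\rangle=e^{-\|f-f'\|^2/2}.$$
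*In particular, $\Phi$ is nonexpansive, and $U(g)\Phi(f)=\Phi(gf)$ defines an orthogonal representation of the group of surjective isometries of $K$.*

## 3. Strong Convergence

Our main convergence theorem uses only (2.1) and (2.2).

**Theorem 3.1.** *Let $G$ be a group generated by subgroups $G_1,\dots,G_M$, and let $T$ be a representation of $G$ by linear isometries of a uniformly convex Banach space. Let $\{i_n\}$ be a control, and let $\{x_n\}$ satisfy (2.1) and (2.2). Suppose that either*

(i) *$G$ is virtually metanilpotent; or*

(ii) *$G$ is virtually solvable, and there is a subsequence along which $\|T(g)x_n-x_n\|\to0$ for all $g\in G$.*

*Then $\{x_n\}$ converges strongly to a point of $Fix(G)$.*

*Proof.* Write $gx$ for $T(g)x$. For $m\le n$ put $G(m,n)=\langle G_{i_m},\dots,G_{i_{n-1}}\rangle$, which is trivial if $m=n$. The argument has six steps.

**Step 1.** We have
$$\varepsilon_m:=\sup_{n\ge m}\operatorname{dist}\big(x_n,G(m,n)x_m\big)\to0, \tag{3.1}$$
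and there is a point $w$ with $\operatorname{dist}(x_n,Gw)\to0$.

*Proof of Step 1.* By (2.1), $x_n\in\overline{co}\,G(m,n)x_m$, and $\|x_n\|$ decreases to some $\rho\ge0$. Applying a norming functional of $x_n$, we find $g\in G(m,n)$ with
$$\|gx_m+x_n\|\ge2\rho-1/m .$$
Both $gx_m$ and $x_n$ have norm between $\rho$ and $\|x_m\|$. Uniform convexity gives (3.1).

Choose $m_1<m_2<\cdots$ with $\varepsilon_{m_k}<2^{-k}$, and $g_k\in G$ with $\|g_kx_{m_k}-x_{m_{k+1}}\|<2^{-k}$. The sequence $(g_{k-1}\cdots g_1)^{-1}x_{m_k}$ is Cauchy. Its limit $w$ satisfies $\operatorname{dist}(x_{m_k},Gw)\to0$, and (3.1) extends this to the whole sequence.

We now set up the rest of the proof. Fix $y_n\in Gw$ with $\|y_n-x_n\|\to0$. Call a normal subgroup $R$ of $G$ *full* if $Rw$ is dense in $Gw$. It suffices to show that $\{e\}$ is full, since then $Gw=\{w\}$.

Let $R$ be any normal subgroup. The formula
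$$d(y,y')=\inf_{r\in R}\|ry-y'\|$$
defines a $G$-invariant pseudometric on $Gw$. Let $Y$ be the associated metric space. We use a bar for images of subgroups of $G$ in the isometry group of $Y$. Then $\bar G$ is transitive on $Y$, $\bar R$ is trivial, and $R$ is full if and only if $\bar G$ is trivial. Properties (2.2) and (3.1) hold for $\{y_n\}$ in $Y$.

Call a subset $L\subset\bar G$ *small* if
$$\liminf_{n\to\infty}\ \max_{g\in D}d(gy_n,y_n)=0\quad\text{for every nonempty finite }D\subset L .$$
An element $g$ is small if $\{g\}$ is small. A small set generates a small subgroup, and the union of a chain of small subgroups is small. Every $\bar G_i$ is small by (2.2). For $J\subset\{1,\dots,M\}$, put $\bar G_J=\langle\bar G_i:i\in J\rangle$.

**Step 2.** Let $L$ be a small subgroup and let $J\ne\{1,\dots,M\}$. Suppose that $\bar G_J$ normalizes $L$ and that each element of $L$ has finitely many $\bar G_J$-conjugates. Then $\langle L,\bar G_i\rangle$ is small for some $i\notin J$.

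*Proof of Step 2.* Let $D\subset L$ be finite, and let $D'\subset L$ be the finite set of $\bar G_J$-conjugates of its elements. Choose $m_k\to\infty$ such that $\max_{h\in D'}d(hy_{m_k},y_{m_k})\to0$. Let $n_k$ be the first $n\ge m_k$ with $i_n\notin J$.

By (3.1) there are $g_k\in\bar G_J$ with $d(g_ky_{m_k},y_{n_k})\to0$. For $h\in D$,
$$d(hy_{n_k},y_{n_k})\le2d(g_ky_{m_k},y_{n_k})+d(g_k^{-1}hg_ky_{m_k},y_{m_k})\to0 .$$
Along a subsequence, $i_{n_k}$ has a constant value $i\notin J$. By (2.2), $D\cup\bar G_i$ is small.

One index $i$ works for all $D$. Otherwise we could choose a failing set for each $i\notin J$ and apply the argument to their union.

**Step 3.** Every normal subgroup $R$ of finite index is full.

*Proof of Step 3.* The group $\bar G$ is finite. Let $L$ be a maximal small subgroup and put $J=\{i:\bar G_i\subset L\}$. Step 2 and maximality give $J=\{1,\dots,M\}$. Hence $\bar G$ is small. Since $Y=\bar Gy_n$ for every $n$, the diameter of $Y$ is zero.

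**Step 4.** Let $B$ be a normal subgroup of $G$ with $G/B$ virtually nilpotent. Suppose that $\bar G\ne\{e\}$ and that $\bar B$ has no small element other than $e$. Then $\bar G$ has a nontrivial small normal subgroup.

*Proof of Step 4.* There is a series of normal subgroups of $\bar G$,
$$\bar G=W_0\supset W_1\supset\dots\supset W_p=\bar B,$$
such that $W_1$ has finite index and $[W_1,W_j]\subset W_{j+1}$ for $1\le j<p$.

Some $\bar G_i$ is nontrivial, so there is a largest $j$ for which $W_j$ contains a nontrivial small element. By assumption, $j<p$. By Zorn's lemma there is a nontrivial subgroup $L$ that is maximal among the small subgroups of $W_j$. The choice of $j$ gives $L\cap W_{j+1}=\{e\}$.

Let $J$ be the set of $i$ such that $\bar G_i$ normalizes $L$. If $j=0$, then $L$ is finite. If $j\ge1$, then
$$[\bar G_J\cap W_1,L]\subset L\cap W_{j+1}=\{e\}.$$
In both cases every element of $L$ has finitely many $\bar G_J$-conjugates.

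Suppose that $J\ne\{1,\dots,M\}$. By Step 2, $L'=\langle L,\bar G_i\rangle$ is small for some $i\notin J$. Maximality gives $L'\cap W_j=L$, so $L$ is normal in $L'$. This contradicts $i\notin J$. Hence $L$ is normal in $\bar G$.

**Step 5.** Let $R\subset R'\subset B$ be normal subgroups of $G$ such that $R'$ is full and $[B,R']\subset R$. If $G/B$ is virtually nilpotent, or if (ii) holds, then $R$ is full.

*Proof of Step 5.* The group $\bar R'$ has a dense orbit in $Y$. If $g\in\bar G$ commutes with $\bar R'$, then $y\mapsto d(gy,y)$ is constant on that orbit, and hence on $Y$. Consequently,
$$\text{a small element that commutes with }\bar R'\text{ is the identity.} \tag{3.2}$$
In particular, $\bar B$ has no nontrivial small element.

Under (ii), every element is small. So $\bar R'$ is trivial and $Y$ is a point.

Suppose instead that $G/B$ is virtually nilpotent and $\bar G\ne\{e\}$. Step 4 gives a nontrivial small normal subgroup $L$. The normal subgroups $L$ and $\bar B$ intersect trivially, so they commute. Since $\bar R'\subset\bar B$, this contradicts (3.2).

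**Step 6.** The trivial subgroup is full.

*Proof of Step 6.* In case (i), take a metanilpotent normal subgroup $A$ of finite index, with lower central series $A=A_1\supset A_2\supset\cdots$. Some term $N$ of this series is nilpotent. Let $N=N_1\supset N_2\supset\cdots$ be its lower central series. All these subgroups are normal in $G$.

By Step 3, $A$ is full. Applying Step 5 successively with $(B,R',R)=(A,A_k,A_{k+1})$ shows that $N$ is full. Since $G/N$ is virtually nilpotent, we may continue with $(B,R',R)=(N,N_k,N_{k+1})$ until we reach $\{e\}$.

In case (ii), start with a solvable normal subgroup of finite index and descend its derived series, using Step 5 with $B=R'$ and $R=[R',R']$. ∎

**Theorem 3.2.** *Let $T$ be an orthogonal representation of $G=\langle G_1,\dots,G_M\rangle$ on $H$. Let $\{V_{i,n}\}_n$ be an averaging sequence for $G_i$, and let $\{i_n\}$ be a control. Assume one of the following:*

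(i) *$G$ is virtually metanilpotent;*

(ii) *$G$ is virtually solvable and $M\le2$;*

(iii) *$G$ is virtually solvable, $M\le4$, and $V_{i,n}=P_{Fix(G_i)}$ for all $i$ and $n$.*

*Then, for every $x_1\in H$, the sequence $x_{n+1}=V_{i_n,n}x_n$ converges strongly to $P_{Fix(G)}x_1$.*

*Proof.* By (2.1), $P_{Fix(G)}x_n$ does not depend on $n$. In view of Lemma 2.1 and Theorem 3.1, it remains only to find, in cases (ii) and (iii), the subsequence required in Theorem 3.1(ii).

For $M=1$ take the whole sequence. For $M=2$ take the indices $n$ with $i_n=1$ and $i_{n+1}=2$, and use (2.2) and $\|x_{n+1}-x_n\|\to0$.

In case (iii) with $M\ge3$, take intervals $[m,n]$, with $m\to\infty$, that are minimal among the intervals on which the control takes all values. The values $i_m$ and $i_n$ do not occur strictly between $m$ and $n$, so at most two values occur there. Since $\|x_k\|$ converges, Lemmas 2.1 and 2.2 show that the diameter of $\{x_m,\dots,x_n\}$ tends to zero. By (2.2), $\|T(g)x_m-x_m\|\to0$ along these $m$ for every $g\in\bigcup_iG_i$, and hence for every $g\in G$. ∎

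An arbitrary sequence of indices becomes a control after we delete an initial segment and discard the indices that no longer occur. The hypotheses pass to subgroups, so strong convergence holds for every sequence of indices.

## 4. Failure of Strong Convergence

The sequences in the next two theorems converge weakly by [1].

**Theorem 4.1.** *There are orthogonal operators $U_1,U_2,U_3$ on a separable Hilbert space that generate a solvable group of derived length three, a control $\{i_n\}$ and a point $x_1$ such that*
$$x_{n+1}=\tfrac12(x_n+U_{i_n}x_n)$$
*does not converge strongly.*

**Theorem 4.2.** *There are orthogonal projections $P_1,\dots,P_5$ on a separable Hilbert space, a control $\{i_n\}$ and a point $x_1$ such that the reflections $2P_i-I$ generate a solvable group of derived length at most seven, and $x_{n+1}=P_{i_n}x_n$ does not converge strongly.*

Both proofs use the following construction. Give $\mathbb T=\mathbb R/2\mathbb Z$ Lebesgue measure of total mass $2$, and put
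$$X_j=\mathbb T^j\times[0,1)\times[0,1)\times\cdots\quad(j\ge0),\qquad X=\bigcup_jX_j .$$
The product measures on the sets $X_j$ are compatible and define a $\sigma$-finite measure on $X$, in which $X_j$ has measure $2^j$. Let $e_j$ be the $j$-th coordinate vector. For $j\ge1$ put
$$D_j=X_j\setminus X_{j-1},\qquad D_j'=D_j+e_{j+1}\subset D_{j+1}.$$

Regard $K=L^2(X;\mathbb C)$ as a real Hilbert space. For $j\ge1$ and $v\in\mathbb R$, define isometries of $K$ as follows:

- $\alpha_j(v)$ replaces $f$ by $e^{\mathrm i\pi v}f$ on $D_j'$ and leaves it unchanged elsewhere;
- $\beta_j(v)$ replaces $f$ by $1+e^{\mathrm i\pi v}(f-1)$ on $D_j$ and leaves it unchanged elsewhere;
- $(\tau_j(v)f)(\xi)=f(\xi-ve_{j+1})$.

These are continuous flows of period $2$, of three *types* $\alpha,\beta,\tau$. Flows of the same type commute.

Put $f_j=1_{X_j}$ and $h_j=f_{j-1}+e^{-\mathrm i\pi/3}1_{D_j}$. Since $1-e^{\mathrm i\pi/3}=e^{-\mathrm i\pi/3}$, we have
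$$f_{j-1}\xrightarrow{\ \beta_j(1/3)\ }h_j\xrightarrow{\ \tau_j(1)\ }\tau_j(1)h_j\xrightarrow{\ \alpha_j(1/3)\ }\tau_j(1)f_j\xrightarrow{\ \tau_j(1)\ }f_j . \tag{4.1}$$
We call these four arrows the *moves of stage $j$*.

**Lemma 4.3.** *Let $f\mapsto\phi_j(u)f$ be a move of stage $j$, where $\phi\in\{\alpha,\beta,\tau\}$.*

(a) *For $i\le j-2$, the flow $\phi_i$ fixes every point of the curve $\{\phi_j(v)f:v\in\mathbb R\}$.*

(b) *For $i\ge j-1$ and $v\in\mathbb R$, we have $\|\phi_i(v)f-f\|\le4\cdot2^{i/2}|v|^{1/2}$.*

*Proof.* (a) For type $\beta$, the functions on the curve equal $1$ on $D_i$. For type $\alpha$, they are supported in $D_{j+1}$ and so vanish on $D_i'$. For type $\tau$, they do not depend on the first $j-1$ coordinates.

(b) For types $\alpha$ and $\beta$, use $|f|\le1$, the bound $|e^{\mathrm i\pi v}-1|^2\le2\pi|v|$, and the fact that $D_i$ and $D_i'$ have measure $2^{i-1}$. For type $\tau$, note that in each coordinate $f$ is constant on $[0,1)$ and on $[1,2)$. Hence $\|\tau_i(v)f-f\|^2\le4|v|\,\|f\|^2=2^{j+2}|v|$. ∎

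Let $H$, $\Phi$ and $U$ be given by Lemma 2.3 for this space $K$. Then $H$ is separable. Since $\|f_j-f_{j-1}\|^2=2^{j-1}$,
$$\|\Phi(f_j)-\Phi(f_{j-1})\|\to\sqrt2 . \tag{4.2}$$

*Proof of Theorem 4.1.* Put $\theta_j=6^{-j^2}$ and
$$a=\prod_j\alpha_j(\theta_j),\qquad b=\prod_j\beta_j(\theta_j),\qquad t=\prod_j\tau_j(\theta_j).$$

**Step 1.** These are surjective isometries of $K$, and they generate a solvable group of derived length at most three.

*Proof of Step 1.* The products $a$ and $b$ are defined pointwise, and $b$ maps $K$ onto $K$ because $\sum_j2^j\theta_j^2<\infty$.

The operator $t$ is induced by translation by $(0,\theta_1,\theta_2,\dots)$. For $j\ge1$, this translation maps $\mathbb T^j\times\prod_{i\ge j}[0,1-\theta_i)$ onto $\mathbb T^j\times\prod_{i\ge j}[\theta_i,1)$ and preserves measure. By the Borel–Cantelli lemma, each of these two increasing families exhausts $X$ up to a null set. So $t$ is unitary.

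Every element of $\langle a,b,t\rangle$ has the form $f\mapsto p+q\cdot t^nf$, where $p\in K$, $|q|=1$ and $n\in\mathbb Z$. Its first derived subgroup consists of maps $f\mapsto p+qf$, and its second consists of translations.

**Step 2.** Let $f\mapsto\phi_j(u)f$ be a move of stage $j\ge2$. Let $g\in\{a,b,t\}$ have the same type, and let $k$ be the integer $u/\theta_j$. Then
$$\Big\|\Big(\frac{I+U(g)}2\Big)^{2k}\Phi(f)-\Phi(\phi_j(u)f)\Big\|\le\eta_j,\qquad\text{where }\sum_j\eta_j<\infty .$$

*Proof of Step 2.* We use binomial concentration, as in Chernoff's lemma [4]. Let $Z$ be binomial with parameters $2k$ and $1/2$. The first vector above is $\mathbb E\,\Phi(g^Zf)$, so the norm is at most $\mathbb E\|\phi_j(-u)g^Zf-f\|$.

The number $k\theta_{j-1}=u\,6^{2j-1}$ is an even integer. Therefore $\phi_j(-u)g^Z=\prod_i\phi_i(v_i)$, where
$$v_i=(Z-k)\theta_i\quad(i=j-1,\ j),\qquad v_i=Z\theta_i\quad\text{otherwise}.$$
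The partial products applied to $f$ converge almost everywhere to the full product. For type $\tau$ this follows from the Borel–Cantelli lemma, because $f$ depends only on the half of $\mathbb T$ in which each coordinate lies. The triangle inequality, Fatou's lemma and Lemma 4.3 now give
$$\|\phi_j(-u)g^Zf-f\|\le\sum_i\|\phi_i(v_i)f-f\|\le4\sum_{i\ge j-1}2^{i/2}|v_i|^{1/2}.$$
We have $\mathbb E|Z-k|^{1/2}\le\theta_j^{-1/4}$ and $\mathbb EZ^{1/2}\le\theta_j^{-1/2}$. Also $i^2-j^2\ge2i-1$ for $i>j$. So we may take
$$\eta_j=8\cdot2^{j/2}\,6^{\,j^2/4-(j-1)^2/2}+4\sum_{i>j}2^{i/2}\,6^{1/2-i},$$
which is summable.

**Step 3.** The operators $U(a),U(b),U(t)$ have the required properties.

*Proof of Step 3.* Choose $j_0\ge1$ with $4\sum_{j>j_0}\eta_j<1/4$. Start at $\Phi(f_{j_0})$ and apply the blocks of Step 2 in the order (4.1), for $j=j_0+1,j_0+2,\dots$. The blocks are nonexpansive, so after stage $j$ the iterate is within $1/4$ of $\Phi(f_j)$. By (4.2), the iterates do not converge strongly. Theorem 3.2(i) shows that the derived length is not less than three. ∎

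*Proof of Theorem 4.2.* We first follow the moves (4.1) with infinitely many projections, and then simulate these by five.

**Step 1.** There are isometric involutions $\sigma_1,\sigma_2,\dots$ of $K$ and vectors $z_l$ in the unit ball of $H$ with the following properties. Each index $l$ has a type and a stage $j(l)$, where $j(l)$ is nondecreasing and tends to infinity. With $Q_l=(I+U(\sigma_l))/2$:

(a) the $\sigma_l$ generate a solvable group $\Gamma$ of derived length at most five;

(b) $\sum_l\|Q_lz_l-z_{l+1}\|<\infty$, and $z_l=\Phi(f_{j-1})$ for the first index $l$ of stage $j$;

(c) if $m$ has the same type as $l$ and $j(m)\le j(l)-2$, then $Q_m$ fixes both $z_l$ and $Q_lz_l$.

*Proof of Step 1.* For each move $f\mapsto\phi_j(u)f$ there is an isometric involution $\sigma$ with $\sigma f=f$ and $\sigma\phi_j(v)\sigma=\phi_j(-v)$:

- for type $\beta$, conjugate the values on $D_j$;
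- for type $\alpha$, reflect the values on $D_j'$ in the line $\mathbb Re^{-\mathrm i\pi/3}$;
- for type $\tau$, replace the coordinate $\xi_{j+1}$ by $1-\xi_{j+1}$.

Put $\sigma(v)=\phi_j(2v)\sigma$ and $Q(v)=(I+U(\sigma(v)))/2$. The involution $\sigma(v)$ sends $\phi_j(v')f$ to $\phi_j(2v-v')f$. Hence, with $\delta=u/N$,
$$Q(n\delta)\cdots Q(2\delta)Q(\delta)\Phi(f)=\mathbb E\,\Phi\big(\phi_j(n\delta+Z_n)f\big), \tag{4.3}$$
where $Z_0=0$ and $Z_n=\pm(Z_{n-1}-\delta)$ with independent fair signs. We have $\mathbb EZ_N^2=u^2/N$. By continuity, we can choose $N$ so large that for $n=N$ the vector (4.3) is within $2^{-j}$ of $\Phi(\phi_j(u)f)$.

List $\sigma(\delta),\dots,\sigma(N\delta)$ for all moves in succession, giving each the type and stage of its move. If $\sigma_l$ is the term $\sigma(n\delta)$ of a move, let $z_l$ be the vector (4.3) with $n-1$ in place of $n$. This gives (b).

By (4.3), $z_l$ and $Q_lz_l$ are convex combinations of images under $\Phi$ of points on the curve of their move. The proof of Lemma 4.3(a) applies equally to the involutions of the same type and of stage at most $j(l)-2$. This gives (c).

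The maps $f\mapsto p+qf$, with $p\in K$ and $q:X\to O(2)$ measurable, form a group of derived length at most three. It is normalized by the metabelian group generated by the rotations and reflections of single coordinates. These two groups together generate a group containing $\Gamma$, which proves (a).

For the next step, call $m$ a *rival* of $l$ if $m\ne l$ and $j(m)\ge j(l)-1$. Each $m$ is a rival of only finitely many $l$. On a product $\Omega$ of finite cyclic groups, put $\mathbf 1=(1,1,\dots)$. Let $\omega_0,\omega_1,\dots$ be the Markov chain that starts with Haar distribution and moves from $\omega$ to
$$\omega,\qquad-\omega,\qquad\mathbf 1-\omega,\qquad\mathbf 1+\omega,$$
each with probability $1/4$. Every $\omega_n$ has Haar distribution.

**Step 2.** There are such a group $\Omega$, disjoint Borel sets $S_l\subset\Omega$ and positive integers $k_l,n_l$ with the following property. For each $l$, with probability at least $1-5\cdot2^{-l}$, the sample
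$$\omega_{k_l},\ \omega_{2k_l},\ \dots,\ \omega_{n_lk_l} \tag{4.4}$$
meets $S_l$ and meets no $S_m$ for which $m$ is a rival of $l$.

*Proof of Step 2.* Define two linear orders on the indices.

- In $<_1$, the stages come in the order $2,1,4,3,6,5,\dots$, and indices increase within each stage.
- In $<_2$, the stages come in the order $1,3,2,5,4,\dots$, and indices decrease within each stage.

In either order, each index has finitely many predecessors. Distinct indices in the same stage or in adjacent stages are ordered oppositely by $<_1$ and $<_2$. All other pairs are ordered naturally by both. Therefore, if $m$ is a rival of $l$, then $l<_1m$ or $l<_2m$.

Recursively along $<_1$, choose an integer $q_m$ such that
$$q_m\ge2^{l+m}\ \text{ if $m$ is a rival of $l$},\qquad q_m\ge n_l2^{l+m}\ \text{ if }l<_1m,$$
and then choose $n_m$ with $(1-1/q_m)^{n_m}<2^{-m}$.

Next, recursively along $<_2$, choose a positive integer $N_m$ with $N_m\ge n_lk_l$ for all $l<_2m$, and then choose $k_m$ as follows. On $\mathbb Z/q_mN_m\mathbb Z$ the chain is irreducible and aperiodic, with uniform invariant distribution. So $n_m$ observations at spacing $k$ converge in law to independent uniform observations as $k\to\infty$. Take $k_m$ so large that, at this spacing, they all miss $\{0,\dots,N_m-1\}$ with probability less than $2^{-m}$.

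Let $\Omega=\prod_m\mathbb Z/q_mN_m\mathbb Z$. Let $B_m$ be the set of points whose $m$-th coordinate lies in $\{0,\dots,N_m-1\}$, so that $B_m$ has measure $1/q_m$.

Let $m$ be a rival of $l$. If $l<_1m$, then (4.4) meets $B_m$ with probability at most $n_l/q_m\le2^{-l-m}$. If $l<_2m$, then each point of (4.4) has the form $\pm\omega_0+r\mathbf 1$ with $|r|\le N_m$. To meet $B_m$, the $m$-th coordinate of $\omega_0$ must have a representative of absolute value less than $2N_m$. This has probability at most $4/q_m\le4\cdot2^{-l-m}$.

Thus, with probability at least $1-5\cdot2^{-l}$, the sample meets $B_l$ and misses $B_m$ for every rival $m$. Every $m>l$ is a rival of $l$, so the sets $S_l=B_l\setminus\bigcup_{m>l}B_m$ are as required.

**Step 3.** There are five projections on $L^2(\Omega;H)$ with the asserted properties.

*Proof of Step 3.* Define orthogonal involutions by
$$(R_1F)(\omega)=F(-\omega),\qquad(R_2F)(\omega)=F(\mathbf 1-\omega).$$
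For each of the three types $\phi$, let $(R_\phi F)(\omega)=U(\sigma_l)F(\omega)$ if $\omega\in S_l$ for some $l$ of type $\phi$, and let $(R_\phi F)(\omega)=F(\omega)$ otherwise.

The group generated by these five involutions has a normal subgroup consisting of multiplications by $U(\Gamma)$-valued functions, with quotient generated by two involutions. By Step 1(a), its derived length is at most seven.

Let $P_1,P_2,P_\alpha,P_\beta,P_\tau$ be the corresponding projections $(I+R)/2$. Then $P_1P_2$ is the transition operator of the chain. The projection $P_\phi$ is multiplication by a function $Q^\phi(\omega)$, which equals $Q_m$ on $S_m$ when $m$ has type $\phi$, and equals $I$ elsewhere.

For $l$ of type $\phi$, put $\Pi_l=\big((P_1P_2)^{k_l}P_\phi\big)^{n_l}$. Identifying vectors of $H$ with constant functions, we get
$$(\Pi_lz_l)(\omega)=\mathbb E\big[Q^\phi(\omega_{k_l})Q^\phi(\omega_{2k_l})\cdots Q^\phi(\omega_{n_lk_l})z_l\ \big|\ \omega_0=\omega\big].$$
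On the event of Step 2, at least one factor is $Q_l$, and by Step 1(c) every factor that is not $Q_l$ fixes both $z_l$ and $Q_lz_l$. On that event the vector inside the expectation is therefore $Q_lz_l$. Jensen's inequality gives
$$\|\Pi_lz_l-Q_lz_l\|\le2\,(5\cdot2^{-l})^{1/2}.$$

By Step 1(b), there is $l_0$ with $\sum_{l\ge l_0}\|\Pi_lz_l-z_{l+1}\|<1/4$. Start at $z_{l_0}$ and apply the blocks $\Pi_{l_0},\Pi_{l_0+1},\dots$. After the block $\Pi_l$ the iterate is within $1/4$ of $z_{l+1}$. By Step 1(b) and (4.2), the iterates do not converge strongly. ∎

**Remark 4.4.** By Theorem 3.2(iii), five cannot be replaced by four in Theorem 4.2. In particular, the reflections in the three subspaces of [9] do not generate a virtually solvable group. We do not claim that the bound seven on the derived length is optimal.

## 5. Applications

We first return to the operations (1.1). Recall that $VI(C,A)$ is the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$, and $EP(F)$ is the set of $x\in C$ with $F(x,y)\ge0$ for all $y\in C$. The resolvent $J_r^Fx$ is the unique $z\in C$ with $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$.

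**Corollary 5.1.** *Let $T$ be a nonexpansive representation of a virtually metanilpotent group $G$ on $C$, with $T(e)=I$ and $Fix(G)\ne\varnothing$. Let $\{\mu_n\}$ be a left regular sequence of means on a subgroup $S$, and let finitely many $A_k$ and $F_j$ be given by (1.2). Suppose that $\alpha_n,\lambda_n\in[c,d]\subset(0,1)$ and $\inf_nr_n>0$. Starting from $x_1\in C$, let $x_{n+1}$ be any one of*
$$(1-\alpha_n)x_n+\alpha_nT(\mu_n)x_n,\qquad P_C(I-\lambda_nA_k)x_n,\qquad J_{r_n}^{F_j}x_n,$$
*where the first operation, each $k$ and each $j$ are chosen infinitely often. Then $\{x_n\}$ converges strongly to $P_{\mathcal F}x_1$, where*
$$\mathcal F=Fix(S)\cap\bigcap_kVI(C,A_k)\cap\bigcap_jEP(F_j).$$

*Proof.* Testing with $y=T(s_k)x$ and $y=T(t_j)x$ gives $VI(C,A_k)=Fix(\{s_k\})$ and $EP(F_j)=Fix(\{t_j\})$. Extend $T$ to an orthogonal representation as in Section 2. The operators (V1)–(V3) map $C$ into $C$ by (2.1), so on $C$ they coincide with the three operations above. Apply Theorem 3.2(i) to the group generated by $S$, the $s_k$ and the $t_j$. The limit lies in $C$, and hence equals $P_{\mathcal F}x_1$. ∎

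For linear groups, amenability is the exact condition.

**Corollary 5.2.** *Let $G$ be a finitely generated subgroup of $GL_d(\Bbbk)$, where $\Bbbk$ is any field, and regard $G$ as a discrete group. The following are equivalent.*

(i) *$G$ is amenable.*

(ii) *For every orthogonal representation $T$ of $G$, every $x_1$ and every sequence $\{s_n\}$ in a finite subset of $G$, the sequence $x_{n+1}=\frac12(x_n+T(s_n)x_n)$ converges strongly.*

(iii) *The same holds for the iteration $x_{n+1}=P_{Fix(\{s_n\})}x_n$.*

*Proof.* By Tits' theorem [17], $G$ is virtually solvable or contains a nonabelian free subgroup. It is amenable exactly in the first case.

In that case, the Lie–Kolchin–Mal'cev theorem [18] gives a subgroup of finite index that is triangularizable over the algebraic closure of $\Bbbk$. This subgroup is nilpotent-by-abelian. So Theorem 3.2(i) and the observation following its proof give (ii) and (iii).

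In the other case, $G$ contains free subgroups of ranks three and five. Send their free generators to the operators of Theorem 4.1 and to the reflections of Theorem 4.2, respectively, and induce these representations to $G$. Each induced representation contains the original one as a subspace invariant under the free subgroup. Hence (ii) and (iii) fail. ∎

**Corollary 5.3.** *Let a virtually metanilpotent group $G=\langle G_1,\dots,G_M\rangle$ act by measure preserving transformations on a probability space. Let $\mathbb E_i$ and $\mathbb E_G$ be the conditional expectations with respect to the sets that are invariant, modulo null sets, under $G_i$ and under $G$. Then, for every control, every $1\le p<\infty$ and every $f\in L^p$,*
$$\|\mathbb E_{i_n}\cdots\mathbb E_{i_1}f-\mathbb E_Gf\|_p\to0 .$$
*The same holds if $G$ is virtually solvable and $M\le4$.*

*Proof.* For $p=2$ this is Theorem 3.2. For bounded $f$ the iterates are uniformly bounded, so they converge in every $L^p$ with $p<\infty$. The general case follows by density, since conditional expectations are contractions of $L^p$. ∎
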